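# Information Radius and the Pooling of Normal Populations

Claude

*Autonomous unpublished manuscript*

**Summary.** The normal information radius $N$ of $n$ weighted normal populations exceeds their ordinary information radius $K_1$ by an amount which measures the non-normality of the pooled population. This paper asks how small that excess can be when the means, variances and weights are unrestricted. For univariate populations and fixed $r>0$, the infimum of the excess subject to $K_1\ge r$ is shown to be $\exp\{-2nM(1-e^{-2r})+o(n)\}$, where $M$ is Grötzsch's modulus, a ratio of complete elliptic integrals. The corresponding infimum of the variation distance is $\exp\{-nM(\tanh r)+o(n)\}$. For large $r$ the first exponent is asymptotic to $\pi^2/(2r)$, whereas with a common variance it is known to be of order $e^{-r}$. The examples are constructed in § 2. The matching lower bounds in § 4 rest on an inequality for the heat equation proved in § 3. In each fixed higher dimension the decay is shown to be exponential, but the exponent is not determined.

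## 1. The Excess of Normal Information Radius

Logarithms are natural throughout. Write $I_1(\mu|\nu)=\int\log(d\mu/d\nu)\,d\mu$ for the information gain, and $\rho(\mu,\nu)$ for the variation distance, that is, the $L^1$ distance between densities. Let $\mu_i=\mathscr N(\beta_i,\Sigma_i)$, $i=1,\dots,n$, be nonsingular normal measures on $\mathbb R^m$. Give them weights $w_i\ge0$ with $\sum w_i=1$, and let $\nu_0=\sum w_i\mu_i$ be the pooled measure.

Sibson [10] defines the *information radius* $K_1$ as the infimum of $\sum w_iI_1(\mu_i|\nu)$ over all probability measures $\nu$, and the *normal information radius* $N$ as the infimum over normal $\nu$. He proposes $N$ for situations in which a pool of normal populations is itself to be handled as normal. The identity in the proof of his Theorem 2.2, together with his Corollary 3.3, gives

$$N-K_1=\min_{\nu\ \mathrm{normal}}I_1(\nu_0|\nu)=I_1(\nu_0|\mathscr N(\nu_0)),\tag{1}$$

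where $\mathscr N(\nu_0)$ is the normal measure with the mean and covariance of $\nu_0$. Distinct normal densities are linearly independent, so $N>K_1$ whenever $K_1>0$. Our question is how far this inequality can be improved.

**Definition 1.1.** For fixed $m$ and $r>0$, put

$$\Delta_n(r)=\inf\,(N-K_1),\qquad \rho_n(r)=\inf\rho(\nu_0,\mathscr N(\nu_0)),$$

both infima being over all systems of $n$ weighted normal measures on $\mathbb R^m$ with $K_1\ge r$.

**Definition 1.2.** For $0<k<1$, *Grötzsch's modulus* is

$$M(k)=\frac\pi2\,\frac{\mathcal K(\sqrt{1-k^2})}{\mathcal K(k)},\qquad \mathcal K(k)=\int_0^{\pi/2}\frac{d\theta}{\sqrt{1-k^2\sin^2\theta}}.$$

**Theorem 1.3.** *Fix $r>0$ and let $n\to\infty$. If $m=1$, then*

$$-\frac1n\log\Delta_n(r)\to2M(1-e^{-2r}),\qquad -\frac1n\log\rho_n(r)\to M(\tanh r).$$

*More generally, for each fixed $m$,*

$$2M(1-e^{-2r})-o(1)\le-\frac1n\log\Delta_n(r)\le2M(1-e^{-2r/m})+o(1),$$

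$$M(\tanh r)-o(1)\le-\frac1n\log\rho_n(r)\le M(\tanh (r/m))+o(1).$$

For example, if $m=1$ and the radius is at least half a bit, then $r=\frac12\log2$ and the first limit is $2M(\frac12)\approx4.02$. The classical relations $M(k)M(\sqrt{1-k^2})=\pi^2/4$ and $M(k)\sim\log(4/k)$ as $k\to0$ show that this limit is asymptotic to $\pi^2/(2r)$ as $r\to\infty$.

The closest earlier work concerns a common variance. The problem is then to approximate $\mathscr N(0,1+\sigma^2)$ by $n$ components of unit variance, with $\sigma^2=e^{2r}-1$. Wu and Verdú [12] studied it in connection with finite constellations for the Gaussian channel, and obtained exponential convergence by Gauss quadrature. Ma, Wu and Yang [7] showed that the best exponent is of order $1/\sigma$ for large $\sigma$, that is, of order $e^{-r}$. For large $r$, therefore, the examples below are exponentially better than any with a common variance.

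The lower bound in [7] uses the rank of a moment matrix and applies to location mixtures. For unequal variances, Moitra and Valiant [8] prove quantitative identifiability, and they also construct exponentially close mixtures. Their lower bounds depend on the smallest weight and on the separation of the parameters. Theorem 1.3 needs no assumption on either.

## 2. Nearly Normal Pools

We first recall two facts from potential theory. Let $\Omega$ be a domain in the Riemann sphere which is conformally a disc. Let $G_\Omega(z,\zeta)$ be its Green function, with singularity $-\log|z-\zeta|$. For a nondegenerate compact segment $J\subset\Omega$, let $\Lambda=\operatorname{mod}(J,\Omega)$ be the number for which $\Omega\setminus J$ is conformally equivalent to $\{e^{-\Lambda}<|z|<1\}$.

**(A)** There is a probability measure on $J$ whose Green potential $\omega$ is continuous on $\Omega$, is harmonic off $J$, equals $\Lambda$ on $J$, and tends to $0$ at $\partial\Omega$; see [9, § II.5]. Approximating this measure weakly, we obtain for each $d$ distinct points $z_1,\dots,z_d\in J$ such that

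$$\frac1d\sum_jG_\Omega(\cdot,z_j)\to\omega\qquad(d\to\infty)$$

uniformly on compact subsets of $\Omega\setminus J$.

**(B)** The modulus of $[0,k]$ in the unit disc is $M(k)$; see [6, § II.2]. A real segment in a disc or half-plane symmetric about the real axis is reduced to this case by a real Möbius map. In particular, its modulus depends continuously on its endpoints.

Two domains will be used, namely $D_1=\{\operatorname{Re}t<1\}$ and $D_2=\{|t|<1\}$. For $0<s<1$ put $\Lambda_j(s)=\operatorname{mod}([0,s],D_j)$. Since $t\mapsto t/(2-t)$ maps $D_1$ onto $D_2$,

$$\Lambda_1(s)=M\Big(\frac s{2-s}\Big),\qquad\Lambda_2(s)=M(s).$$

When $s=1-e^{-2r}$, we have $s/(2-s)=\tanh r$.

The next lemma combines rational interpolation [11] with rational Gauss quadrature [2] in a standard way.

**Lemma 2.1.** *Let $D$ be a disc or half-plane symmetric about the real axis. Let $\sigma$ be a finite positive measure with infinite support on a compact real segment $J\subset D$, and let $F$ be holomorphic on $D$ with values in a Banach space. There are positive measures $\sigma_k$ on $J$, with $k$ atoms and the same mass as $\sigma$, such that*

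$$\Big\|\int F\,d\sigma-\int F\,d\sigma_k\Big\|\le\exp\{-2k\operatorname{mod}(J,D)+o(k)\}.$$

*Proof.* We may take $D$ to be the unit disc. Put $\Lambda=\operatorname{mod}(J,D)$, choose $2k-1$ points $z_j$ as in (A), and set

$$Q(z)=\prod_j(1-z_jz),\qquad B(z)=\frac{z\prod_j(z-z_j)}{Q(z)}.$$

Apply (A) on curves closely surrounding $J$, and then the maximum principle. This gives $\max_J|B|\le e^{-2k\Lambda+o(k)}$. Also, given $\delta>0$, there is a circle $|z|=\varrho<1$ enclosing $J$ on which $|B|\ge e^{-\delta k}$ for all large $k$.

Let $P$ be the polynomial of degree at most $2k-1$ which interpolates $QF$ at the zeros of $B$. Hermite's formula gives, for $t\in J$,

$$F(t)-\frac{P(t)}{Q(t)}=\frac1{2\pi i}\oint_{|z|=\varrho}\frac{B(t)}{B(z)}\,\frac{F(z)}{z-t}\,dz.$$

As $\delta$ is arbitrary, $\max_J\|F-P/Q\|\le e^{-2k\Lambda+o(k)}$.

Let $\sigma_k$ be $Q$ times the $k$-point Gauss quadrature of the positive measure $\sigma/Q$. It integrates exactly the quotient by $Q$ of every polynomial of degree at most $2k-1$. This covers both $P/Q$ and the constant $1$, and the lemma follows. ⌟

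Write $\varphi_v(x)=(2\pi v)^{-1/2}e^{-x^2/(2v)}$ and $\gamma=\varphi_1$. Measures will be identified with their densities. Put

$$\|f\|_{(1)}=\int(1+x^2)|f|\,dx,\qquad\|f\|_{(2)}=\Big(\int|f|^2/\gamma\,dx\Big)^{1/2}.$$

Let $Z$ be a standard Brownian motion, and put $\theta(s,R)=\mathbb P(\max_{t\le s}|Z_t|<R)$.

**Theorem 2.2.** *Fix $s,\delta\in(0,1)$, $R>0$ and $j\in\{1,2\}$. For large $n$ there is a mixture $p_n$ of at most $n$ normal densities, with means in $[-R,R]$ and variances in $[1-s,1]$, such that*

$$\|p_n-\gamma\|_{(j)}\le\exp\{-(1-\delta)n\Lambda_j(s)+o(n)\},$$

*and the components of variance $1-s$ have total weight at least $\theta(s,R)$.*

*Proof.* Let $T$ be the smaller of $s$ and the exit time of $Z$ from $(-R,R)$. By the strong Markov property, $\gamma(x)=\mathbb E\,\varphi_{1-T}(x-Z_T)$. Thus

$$\gamma(x)=\sum_{\pm}\int_0^s\varphi_{1-t}(x\mp R)\,d\sigma^{\pm}(t)+\int_{-R}^R\varphi_{1-s}(x-\beta)\,d\sigma^0(\beta).\tag{2}$$

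The three measures are positive, their masses add up to $1$, and $\sigma^0$ has mass $\theta(s,R)$.

We have $\operatorname{Re}(1-t)^{-1}>0$ on $D_1$, and $\operatorname{Re}(1-t)^{-1}>\frac12$ on $D_2$. Hence $t\mapsto\varphi_{1-t}(\cdot\mp R)$ is holomorphic on $D_j$ for the norm $\|\cdot\|_{(j)}$. Apply Lemma 2.1 to each of $\sigma^\pm$, with $\lfloor(1-\delta)n/2\rfloor$ atoms. The two errors are of the required size.

The map $\beta\mapsto\varphi_{1-s}(\cdot-\beta)$ is entire for either norm. Apply Lemma 2.1 to $\sigma^0$ with $\lfloor\delta n\rfloor$ atoms, in a disc $D$ so large that $2\delta\operatorname{mod}([-R,R],D)\ge\Lambda_j(s)$. Substituting the three atomic measures in (2) gives $p_n$. ⌟

Almost all the components thus have one of only two means, and differ in their variances. When $R$ is large, they carry almost none of the weight.

**Corollary 2.3.** *For fixed $m$ and $r>0$,*

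$$\Delta_n(r)\le e^{-2nM(1-e^{-2r})+o(n)},\qquad\rho_n(r)\le e^{-nM(\tanh r)+o(n)}.$$

*Proof.* Adjoining independent standard normal coordinates changes none of the quantities involved, so we may take $m=1$. Choose $s\in(1-e^{-2r},1)$, and then $R$ so large that $-\frac12\theta(s,R)\log(1-s)>r$.

For either $j$, the densities $p_n$ tend to $\gamma$ in $L^1$ and are bounded by a fixed multiple of $e^{-x^2/4}$. By dominated convergence, their entropies $\mathscr H(p_n)$ tend to $\frac12\log2\pi e$. Writing $v_i$ for the component variances, we obtain

$$K_1=\mathscr H(p_n)-\tfrac12\sum w_i\log(2\pi ev_i)\ge-\tfrac12\theta(s,R)\log(1-s)-o(1).$$

So $K_1\ge r$ for large $n$.

For $j=2$, (1) gives $N-K_1\le I_1(p_n|\gamma)\le\|p_n-\gamma\|_{(2)}^2$. For $j=1$, the first two moments of $p_n$ differ from those of $\gamma$ by at most $\|p_n-\gamma\|_{(1)}$, so $\rho(p_n,\mathscr N(p_n))=O(\|p_n-\gamma\|_{(1)})$. Now let $\delta\downarrow0$ and $s\downarrow1-e^{-2r}$. ⌟

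## 3. Sign Changes and the Heat Equation

Convolution with a normal density does not increase the number of sign changes of a bounded piecewise continuous function [4, Ch. 5]. Kalai, Moitra and Valiant [3] used this property to count the zeros of combinations of normal densities; see also Zhang and Zhang [13]. The following version of their argument allows first derivatives.

**Lemma 3.1.** *Let $k+l\ge1$ and $0<v_1,\dots,v_l\le v$. Every real linear combination of the $k+2l$ functions*

$$\varphi_v(x-y_j)\quad(1\le j\le k),\qquad\varphi_{v_i}(x-\beta_i),\ \ \varphi'_{v_i}(x-\beta_i)\quad(1\le i\le l)\tag{3}$$

*has at most $k+2l-1$ sign changes. If the $k+l$ pairs $(y_j,v)$, $(\beta_i,v_i)$ are distinct, the functions are linearly independent.*

*Proof.* For independence, group together the terms which belong to the same pair. Among the nonzero groups of largest variance, the one of largest mean dominates as $x\to+\infty$.

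A bound on sign changes is preserved by pointwise limits, so we may suppose $v>v_1>\dots>v_l$. We use induction on $l$. The case $l=0$ is the usual bound for a sum of $k$ real exponentials.

Let $l\ge1$, and write the combination as

$$F=G*\varphi_{v_l}+\alpha_0\varphi_{v_l}(\cdot-\beta_l)+\alpha_1\varphi'_{v_l}(\cdot-\beta_l).$$

Here $G$ consists of the other terms, with their variances reduced by $v_l$. Let $G_h$ equal $G$ outside $[\beta_l-h,\beta_l+h]$, and equal $\alpha_0/(2h)-\alpha_1h^{-2}\operatorname{sgn}(x-\beta_l)$ inside. Then $G_h*\varphi_{v_l}\to F$ pointwise as $h\to0$.

If $G\equiv0$, then $G_h$ has at most one sign change. Otherwise $G$ has at most $k+2l-3$ sign changes by induction. For small $h$, the passage from $G$ to $G_h$ inserts at most two adjacent signs in the interior of a sequence of signs. This adds at most two changes. In either case $G_h$ has at most $k+2l-1$ sign changes, and hence so has $F$. ⌟

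**Corollary 3.2.** *Let $f_1,\dots,f_d$ be the functions (3), with distinct pairs. Let $I_1,\dots,I_d$ be disjoint open intervals. Let $u$ be bounded and measurable, and on each $I_j$ either positive almost everywhere or negative almost everywhere. Then $\det\big(\int_{I_j}f_iu\big)\ne0$.*

*Proof.* Otherwise some nonzero combination would change sign inside each of the $d$ intervals, contrary to Lemma 3.1. ⌟

The next theorem is the main tool. It bounds a solution of the heat equation with point sources at an earlier time in terms of its final values. The constant depends only on the number of sources. The positivity used in the proof is of the kind found by Karlin and McGregor [5], and the formula for $\kappa$ is the usual one for the density of a biorthogonal ensemble [1].

**Theorem 3.3.** *Let $n\ge1$, and let $(\beta_i,t_i)$, $0\le i\le n$, be distinct points with $t_0\le t_i<1$. Put $\psi_i(x,t)=\varphi_{t-t_i}(x-\beta_i)$ for $t>t_i$, and $\psi_i(x,t)=0$ otherwise. Let $u\not\equiv0$ be a bounded real-analytic function on $\mathbb R$ with at most $2n$ sign changes. Put $U(\cdot,t)=u*\varphi_{1-t}$, and suppose that*

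$$U(\beta_i,t_i)=U_x(\beta_i,t_i)=0\qquad(1\le i\le n).\tag{4}$$

*Then for every real linear combination $\Phi$ of $\psi_0,\dots,\psi_n$, and every $t<1$ different from all the $t_i$,*

$$\int|\Phi(x,t)U(x,t)|\,dx\le(4n+1)\int|\Phi(x,1)u(x)|\,dx.$$

*Proof.* Fix $t$. Divide the line by $2n$ points into intervals $I_0,\dots,I_{2n}$ on each of which $u$ does not change sign. Put

$$\ell_j(f)=\int_{I_j}f(x,1)u(x)\,dx,\qquad U_j=(u1_{I_j})*\varphi_{1-t}.$$

Then $\sum_jU_j=U(\cdot,t)$. Let $V'$ be spanned by $\psi_i$ and $\partial_x\psi_i$ for $1\le i\le n$, and let $V$ be spanned by these functions and $\psi_0$.

Consider either $W=V$ with $S=\{0,\dots,2n\}$, or $W=V'$ with one index removed from $S$. By Corollary 3.2, the functionals $\ell_j$, $j\in S$, form a basis of the dual of $W$. Let $(F_j)_{j\in S}$ be the dual basis of $W$, and put

$$\kappa(x)=\sum_{j\in S}F_j(x,t)U_j(x).$$

We claim that

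$$\kappa\ge0,\qquad\int\kappa\le\dim W.\tag{5}$$

List the given spanning functions of $W$ as $f_1,f_2,\dots$, so that $f_1,\dots,f_e$ are those whose source has $t_i<t$. The others vanish at time $t$. If $e=0$, then $\kappa=0$, so suppose $e\ge1$. If $\psi_0$ is in the list, it is among the first $e$ functions.

Let $A$ be the matrix with entries $A_{kj}=\ell_j(f_k)$. The semigroup property gives $A_{kj}=\int f_k(x,t)U_j(x)\,dx$ for $k\le e$. Define

$$P(x_1,\dots,x_e)=\det\big(f_k(x_l,t)\big)_{k,l\le e}.$$

Let $Q(x_1,\dots,x_e)$ be the determinant obtained from $A$ by replacing row $k$ by $(U_j(x_k))_{j\in S}$ for each $k\le e$. By multilinearity, and by the antisymmetry of $Q$,

$$\det A=\int Q\prod_{k\le e}f_k(x_k,t)\,dx_1\cdots dx_e=\frac1{e!}\int PQ\,dx_1\cdots dx_e.\tag{6}$$

By Cramer's rule, $\kappa(x)\det A$ is the sum over $k\le e$ of the determinants obtained from $A$ by replacing row $k$ alone by $(f_k(x,t)U_j(x))_{j\in S}$. The same calculation therefore gives

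$$\kappa(x)\det A=\frac1{(e-1)!}\int(PQ)(x,x_2,\dots,x_e)\,dx_2\cdots dx_e.\tag{7}$$

Now $Q$ is a determinant of the type in Corollary 3.2. It involves $e$ translates of $\varphi_{1-t}$, together with pairs of smaller variance. So it does not vanish on the connected set $x_1<\dots<x_e$, and it has constant sign there.

Next apply Corollary 3.2 to $f_1(\cdot,t),\dots,f_e(\cdot,t)$, with weight $1$ and intervals $(x_l,x_l+h)$. The resulting determinant has constant sign on the connected set where $h>0$ and $x_l+h<x_{l+1}$ for all $l<e$. Divide by $h^e$ and let $h\to0$. It follows that $P$ does not change sign on $x_1<\dots<x_e$.

The product $PQ$ is symmetric, so it does not change sign on $\mathbb R^e$. By (6) and (7), $\kappa\ge0$ and $\int\kappa=e$. This proves (5).

Let $\Phi_0,\dots,\Phi_{2n}$ be the dual basis in the case $W=V$. By (4), the nonzero functional $\sum_j\ell_j$ on $V$ vanishes on $V'$, so its kernel is exactly $V'$. Hence, when the index $j$ is removed, the dual basis of $V'$ is $(\Phi_i-\Phi_j)_{i\ne j}$. The difference of the two corresponding functions $\kappa$ is

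$$\sum_i\Phi_i(x,t)U_i(x)-\sum_{i\ne j}(\Phi_i-\Phi_j)(x,t)U_i(x)=\Phi_j(x,t)U(x,t).$$

By (5), this function has $L^1$ norm at most $(2n+1)+2n$. Finally,

$$\Phi=\sum_j\ell_j(\Phi)\Phi_j,\qquad\sum_j|\ell_j(\Phi)|\le\int|\Phi(x,1)u(x)|\,dx,$$

and the theorem follows. ⌟

## 4. The Lower Bound

To use Theorem 3.3 we need a function $u$ for which $U$ is not too small near $x=0$. The next lemma supplies one, wherever the sources lie.

**Lemma 4.1.** *Let $J=[a,b]$ with $0<a<b<1$, let $D$ be $D_1$ or $D_2$, and put $\Lambda=\operatorname{mod}(J,D)$. Given $n$ points $(\beta_i,t_i)$ with $t_i<1$, there is a bounded real-analytic function $u$, with at most $2n$ sign changes, which satisfies (4) and*

$$\max_{t\in J}\big(|U(0,t)|+|U_x(0,t)|+|U_{xx}(0,t)|\big)=1.\tag{8}$$

*If $D=D_1$, it satisfies $\sup|u|\le e^{n\Lambda+o(n)}$. If $D=D_2$, it satisfies*

$$\sup|u|\le e^{2n\Lambda+o(n)},\qquad\Big(\int u^2\gamma\Big)^{1/2}\le e^{n\Lambda+o(n)}.$$

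*The terms $o(n)$ do not depend on the given points.*

*Proof.* Let $J^*\subset(1,\infty)$ be the reflection of $J$ in $\partial D$, and let $\Omega$ be the complement of $J$ in the sphere. By Schwarz reflection, $\operatorname{mod}(J^*,\Omega)=2\Lambda$, and the potential $\omega$ of (A) for the pair $(J^*,\Omega)$ equals $\Lambda$ on $\partial D$. It is at most $2\Lambda$ everywhere.

Choose distinct points $\tau_1,\dots,\tau_n\in J^*$ as in (A), and put

$$U(x,t)=c+\sum_{j=1}^n\Big(\alpha_{0j}+\frac{\alpha_{1j}x}{\tau_j-t}\Big)(\tau_j-t)^{-1/2}\exp\Big\{-\frac{x^2}{2(\tau_j-t)}\Big\},\qquad u=U(\cdot,1).$$

Then $U(\cdot,t)=u*\varphi_{1-t}$. There are $2n+1$ real coefficients, so the $2n$ equations (4) have a nonzero solution. Lemma 3.1 applies to $u\gamma$ with $k=1$, $l=n$ and $v=1$. It shows that $u$ has at most $2n$ sign changes. Moreover,

$$-U_{xx}(0,t)=\sum_j\alpha_{0j}(\tau_j-t)^{-3/2},\qquad U_x(0,t)=\sum_j\alpha_{1j}(\tau_j-t)^{-3/2}.$$

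If both sums vanish on $J$, then $U$ is a nonzero constant. We can therefore normalise $U$ so that (8) holds.

For $a<t<\tau$, direct integration gives

$$\frac1{2\sqrt{t-a}}\int_a^t\frac{(\tau-y)^{-3/2}}{\sqrt{t-y}}\,dy=\frac1{\sqrt{\tau-a}\,(\tau-t)}.$$

The left side is an average of $(\tau-y)^{-3/2}$ with respect to a probability measure on $[a,t]$. By (8), the rational functions

$$Y_k(z)=\sum_j\frac{\alpha_{kj}}{\sqrt{\tau_j-a}\,(\tau_j-z)}\qquad(k=0,1)$$

are therefore bounded in modulus by $1$ on $J$. The maximum principle gives $\log|Y_k|\le\sum_jG_\Omega(\cdot,\tau_j)$ on $\Omega$. Hence

$$|Y_k(z)|\le e^{n\omega(z)+o(n)}\tag{9}$$

uniformly on compact subsets of $\Omega\setminus J^*$.

We now recover $u$ from $Y_0$ and $Y_1$. Put

$$h_x(z)=\Big(\frac{z-a}{z-1}\Big)^{1/2}\exp\Big\{-\frac{x^2}{2(z-1)}\Big\},$$

taking the branch which is holomorphic off $[a,1]$ and equals $1$ at infinity. Let $\Gamma$ be a positively oriented circle in $\operatorname{Re}z>1$ which encloses $J^*$. The residue theorem gives

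$$u(x)=U(0,a)-\frac1{2\pi i}\oint_\Gamma\Big\{Y_0(z)\big(h_x(z)-1\big)+Y_1(z)\frac{x\,h_x(z)}{z-1}\Big\}dz.\tag{10}$$

Take $\Gamma$ to have diameter $[1+\delta,1/\delta]$, with $\delta$ small and fixed. On $\Gamma$, $\operatorname{Re}(z-1)^{-1}$ has a positive lower bound. So $h_x$ and $xh_x$ are bounded there, uniformly in real $x$. By (8), (9) and (10),

$$\sup|u|\le\exp\{n\max_\Gamma\omega+o(n)\}.$$

We always have $\max_\Gamma\omega\le2\Lambda$. As $\delta\to0$, the circle $\Gamma$ approaches $\partial D_1$ on the sphere, so for $D=D_1$ this maximum tends to $\Lambda$. This proves both bounds on $\sup|u|$.

Finally let $D=D_2$. The integrand in (10) is $O(|z|^{-2})$ at infinity. Thus $\Gamma$ may be replaced by the negatively oriented circle $|z|=1+\delta$, for small $\delta$. On this circle $\operatorname{Re}(z-1)^{-1}\ge-1/(2+\delta)$, so

$$|h_x(z)|\le C_\delta\,e^{x^2/(4+2\delta)}.$$

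As functions of $x$, both $h_x(z)$ and $xh_x(z)$ are therefore bounded in $L^2(\gamma)$. The maximum of $\omega$ on the circle tends to $\Lambda$ as $\delta\to0$, and the last bound follows. ⌟

We also need an elementary estimate of Remez type.

**Lemma 4.2.** *Fix $C>0$. Let $f$ be entire, with $|f(z)|\le e^{Cn}$ for $|z|\le\sqrt n$. Suppose that $|f|\le\varepsilon$ on a subset of $[-\log n,\log n]$ of measure at least $(\log n)^{-C}$. Then*

$$\max_{|z|\le1}|f(z)|\le e^{o(n)}\varepsilon+o(1),$$

*where the error terms depend only on $n$ and $C$.*

*Proof.* Put $L=\log n$, $d=\lceil n/\sqrt L\,\rceil$ and $\eta=L^{-C}/(3d)$. The given set cannot be covered by $d$ intervals of length $2\eta$. It therefore contains $d+1$ points at mutual distances at least $\eta$. On $|z|\le1$, the Lagrange interpolant of $f$ at these points has modulus at most

$$\varepsilon\sum_{i=0}^d\frac{(2L)^d}{\eta^d\,i!\,(d-i)!}\le\varepsilon\,(12eL^{C+1})^d=e^{o(n)}\varepsilon.$$

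By Hermite's formula on $|z|=\sqrt n$, the interpolation error is, for large $n$, at most

$$2e^{Cn}\Big(\frac{2L}{\sqrt n-L}\Big)^{d+1}\le2\exp\{Cn-n\sqrt L/3\}=o(1).\qquad ⌟$$

**Theorem 4.3.** *Fix $0<s<1$ and $C>0$. Let $p$ be a mixture of $n$ univariate normal densities in which the components of variance at most $1-s$ have total weight at least $(\log n)^{-C}$. Then, uniformly over all such $p$,*

$$\rho(p,\gamma)\ge e^{-n\Lambda_1(s)-o(n)},\qquad I_1(p|\gamma)\ge\int(\sqrt p-\sqrt\gamma)^2\ge e^{-2n\Lambda_2(s)-o(n)}.$$

*Proof.* Write $p=\sum w_i\varphi_{1-t_i}(\cdot-\beta_i)$, where $t_i<1$ and negative $t_i$ are allowed. For $0<t\le1$ put

$$\Phi(x,t)=\varphi_t(x)-\sum_{t_i<t}w_i\varphi_{t-t_i}(x-\beta_i).$$

Thus $\Phi(\cdot,1)=\gamma-p$. The sources of $\Phi$ are $(0,0)$ and the points $(\beta_i,t_i)$. Merge any that coincide, and add sources with coefficient zero until there are $n+1$. Let an earliest source play the part of $(\beta_0,t_0)$ in Theorem 3.3.

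Fix $J=[a,b]\subset(0,s)$ and one of the two domains $D$, and put $\Lambda=\operatorname{mod}(J,D)$. Let $u$ be given by Lemma 4.1 for the other $n$ sources, and put

$$X=\int|(p-\gamma)u|\,dx.$$

We show that $X\ge e^{-o(n)}$. Write $L=\log n$ and $w=L^{-C}$, and let $t\in J$ differ from all the source times. Then

$$\int\Phi(x,t)\,dx\ge w,\qquad\Phi(x,t)\le\varphi_t(x)\le(2\pi a)^{-1/2}.$$

For large $n$, the region $|x|>L$ contributes at most $w/4$ to the integral. The part of $[-L,L]$ where $\Phi<w/(8L)$ also contributes at most $w/4$. Hence the set

$$E_t=\{x:\ |x|\le L,\ \Phi(x,t)\ge w/(8L)\}$$

has measure at least $w\sqrt a$. By Theorem 3.3,

$$\int_{E_t}|U(x,t)|\,dx\le 8L(4n+1)X/w.$$

So for large $n$ we have $|U(x,t)|\le n^2X$ on at least half of $E_t$.

The function $U(\cdot,t)=u*\varphi_{1-t}$ is entire, and

$$|U(x+iy,t)|\le e^{y^2/(2(1-b))}\sup|u|.$$

Since $\sup|u|\le e^{O(n)}$, Lemma 4.2 applies with a constant independent of $p$ and $t$. Cauchy's estimates then give

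$$|U(0,t)|+|U_x(0,t)|+|U_{xx}(0,t)|\le e^{o(n)}X+o(1).$$

By continuity this holds for all $t\in J$. Comparison with (8) gives $X\ge e^{-o(n)}$.

If $D=D_1$, then $X\le\rho(p,\gamma)\sup|u|$, so $\rho(p,\gamma)\ge e^{-n\Lambda-o(n)}$.

If $D=D_2$, put $H^2=\int(\sqrt p-\sqrt\gamma)^2$. We have

$$|p-\gamma|\le2\sqrt\gamma\,|\sqrt p-\sqrt\gamma|+(\sqrt p-\sqrt\gamma)^2.$$

The Cauchy–Schwarz inequality and Lemma 4.1 give

$$X\le2H\Big(\int u^2\gamma\Big)^{1/2}+H^2\sup|u|\le e^{o(n)}\big\{2He^{n\Lambda}+(He^{n\Lambda})^2\big\}.$$

Hence $H\ge e^{-n\Lambda-o(n)}$. The inequality $I_1(p|\gamma)\ge H^2$ is standard. In both cases, letting $a\downarrow0$ and $b\uparrow s$ completes the proof. ⌟

It remains to show that the condition $K_1\ge r$ forces enough weight onto narrow components.

**Lemma 4.4.** *Fix $m$, $r>0$ and $0<s<1-e^{-2r/m}$. The following holds for all large $n$. If $K_1\ge r$, and $\nu_0$ has mean zero and identity covariance, then there is a unit vector $\xi$ such that*

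$$\sum_{i:\ \xi^{\mathsf T}\Sigma_i\xi\le1-s}w_i\ge(\log n)^{-3m}.$$

*Proof.* Choose $v$ with $e^{-2r/m}<v<1-s$. Call a component *narrow* if its covariance has an eigenvalue at most $v$, and let $w$ be the total weight of the narrow components. Let $\gamma_m$ be the standard normal measure on $\mathbb R^m$. For $0<\eta<1$ put

$$\nu=(1-\eta)\gamma_m+\frac\eta n\sum_i\mu_i.$$

Every component satisfies $I_1(\mu_i|\nu)\le\log(n/\eta)$. A component which is not narrow also satisfies

$$I_1(\mu_i|\nu)\le I_1(\mu_i|\gamma_m)-\log(1-\eta)\le\tfrac12\big(|\beta_i|^2+\operatorname{tr}\Sigma_i-m-m\log v\big)-\log(1-\eta).$$

Since $\sum w_i(|\beta_i|^2+\operatorname{tr}\Sigma_i)=m$, we obtain

$$r\le\sum w_iI_1(\mu_i|\nu)\le w\Big(\log\frac n\eta+\frac m2\Big)-\frac m2\log v-\log(1-\eta).$$

Now $-\frac m2\log v<r$. A small fixed $\eta$ therefore gives $w\ge c/L$, where $L=\log n$ and $c>0$ does not depend on the system or on $n$.

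The components with $\operatorname{tr}\Sigma_i>L^2$ have total weight at most $m/L^2$. Discarding them leaves narrow components of total weight at least $c/(2L)$. Take an $L^{-3}$-net of the unit sphere with $O(L^{3m-3})$ points. Each remaining narrow component satisfies

$$\xi^{\mathsf T}\Sigma_i\xi\le v+2/L\le1-s$$

for some $\xi$ in the net. One such $\xi$ therefore serves components whose total weight is at least a constant multiple of $L^{2-3m}$. This exceeds $L^{-3m}$ for large $n$. ⌟

*Proof of Theorem 1.3.* Corollary 2.3 gives the upper bounds on $\Delta_n(r)$ and $\rho_n(r)$.

For the lower bounds, take any system with $K_1\ge r$. By affine invariance we may suppose that $\mathscr N(\nu_0)=\gamma_m$. Fix $0<s<1-e^{-2r/m}$, and project onto the direction given by Lemma 4.4. The image of $\gamma_m$ is $\gamma$, and the image of $\nu_0$ satisfies the hypothesis of Theorem 4.3. Projection increases neither information gain nor variation distance. By (1),

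$$\Delta_n(r)\ge e^{-2n\Lambda_2(s)-o(n)},\qquad\rho_n(r)\ge e^{-n\Lambda_1(s)-o(n)}.$$

Let $s\uparrow1-e^{-2r/m}$. When $m=1$, the upper and lower exponents coincide. ⌟

For $m\ge2$ a gap remains between the two exponents. The construction places all the information in one direction, while the projection argument must allow it to be spread over $m$ directions. Whether spreading it can make the pool more nearly normal is left open.
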